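# Near-Optimal Approximation Rates for Higher-Order Tensor RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zheng, Anandkumar and Yue stated an approximation bound for higher-order tensor recurrent cells with $h$ hidden units, tensor-train rank $r$ and order $p$. We replace it by two-sided estimates. For a target with Barron constant $C_f$, the squared error is at most an absolute constant times $C_f^2h^{-1}\big((rp)^{-1}+p^{-2}\big)$, in every dimension. With $s$ Fourier moments, $p^{-2}$ becomes $p^{-2s}$. The first term is optimal up to a constant and the second up to a factor $(\log 2h)^{2s}$, even if arbitrary activations and weights are allowed. In a fixed dimension $d$, Sobolev targets of order $k$ are approximated with squared error $O\big((h\min\{pr^2,p^d\})^{-2k/d}\big)$, which is optimal among continuous choices of the weights. We also show that the original bound does not hold as stated.

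## 1 Introduction

How large must a recurrent model be before it can represent given nonlinear dynamics? An ordinary recurrent cell has one size parameter, its number $h$ of hidden units. The higher-order tensor RNN (HOT-RNN) of Yu et al. (2017) has three. Each of its $h$ units is applied to a polynomial of degree $p$ in the state, and that polynomial is stored as a tensor train of rank $r$.

The approximation problem is therefore to determine how the best error for a state transition function $f$ of $d$ variables depends jointly on $h$, $r$ and $p$.

The standard tool is the theorem of Barron (1993), which gives squared error $O(C_f^2/h)$ with $C_f=\int|\omega|_1|\hat f(\omega)|\,d\omega$. It makes no use of $r$ or $p$. For targets that also have $k$ bounded derivatives, Theorem 1 of Yu et al. asserts the bound
$$
\epsilon\le \frac1h\Big(C_f^2\,\frac{d-1}{(k-1)(r+1)^{k-1}}+C(k)\,p^{-k}\Big).\tag{1}
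$$
Their argument uses a tensor train with one core per coordinate. The cell, however, has one core per copy of the whole state, and the two formats behave differently.

In this work we analyze the cell directly. Our results are the following.

- We prove a dimension-free bound in which the gains from rank and order multiply Barron's rate (Theorem 1). At $k=2$ it improves the first term of (1) by a factor of order $dp$, assuming only $C_f<\infty$.
- We prove lower bounds for arbitrary activations and weights. They match the rank term up to a constant and the order term up to a power of $\log 2h$ (Theorem 2 and Corollary 3).
- We find the joint Sobolev rate in fixed dimension (Theorem 4) and give a counterexample to (1) (Proposition 5).

## 2 Related Work

**Neural network approximation.** Siegel and Xu (2022) showed that half a Fourier moment suffices for Barron's rate. Liao and Ming (2025) obtained this with a dimension-free constant, and Liao et al. (2025) extended it to other norms. Makovoz (1996) improved Barron's exponent by an amount that vanishes as $d\to\infty$. For Sobolev targets, Mhaskar (1996) proved the squared error $h^{-2k/d}$; see Fu and Wang (2026) and Li et al. (2026) for recent versions. The shallow results in these works concern $p=1$. At $p=1$ our upper bounds reduce to the known rates $h^{-1}$ and $h^{-2k/d}$, and the new content is the dependence on $r$ and $p$. We use Mhaskar's idea of obtaining polynomials by differentiating in the weights, together with Maurey's sampling argument as it appears in Barron's proof and its frequency-weighted refinements.

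**Higher-order networks.** Frischauf et al. (2021) and Fan et al. (2023) give approximation rates for quadratic neurons. Lizaire et al. (2026) study the expressivity of deep recurrent networks with multiplicative interactions. We know of no earlier two-sided estimate that is joint in width, rank and order.

**Tensor methods.** The rank term in (1) is taken from Bigoni et al. (2016). Griebel and Harbrecht (2023, Section 4) pointed out that this estimate overlooks a loss in the successive singular value decompositions, and they proved corrected bounds for the coordinate-wise format.

The format in a HOT-RNN is an algebraic branching program, and we borrow several ideas from algebraic complexity. Shpilka (2002) and Kumar (2018) encode sums of powers in products of affine forms. Paterson and Stockmeyer (1973) split exponents into small and large steps. Kayal (2012) introduced shifted partial derivatives to prove lower bounds for exact sums of powers of low-degree polynomials. Our proof of Theorem 2(b) is a version of that method which is stable under $L^2$ errors.

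## 3 Higher-Order Tensor RNNs

**The cell.** Let $x\in I=[-1,1]^d$ collect the arguments of the transition function. Contracting a tensor train of rank at most $r$ with $p$ copies of the augmented state $(1,x)$ gives
$$P(x)=A_1(x)A_2(x)\cdots A_p(x).$$
Here $A_j$ is an $r_{j-1}\times r_j$ matrix of real affine functions, $r_0=r_p=1$ and $r_j\le r$. Let $\mathcal T(r,p)$ be the set of these polynomials, with $\mathcal T(r,0)=\mathbb R$. These sets increase with $r$ and $p$ and are invariant under affine substitutions. Concatenating cores, or placing them in diagonal blocks, gives
$$\mathcal T(r,p)\,\mathcal T(r,p')\subset\mathcal T(r,p+p'),\qquad \mathcal T(r,p)+\mathcal T(r',p)\subset\mathcal T(r+r',p).\tag{2}$$

Following the definition in Yu et al., each unit has its own tensor. A single layer with a linear readout computes a function in
$$\mathcal N(h,r,p)=\Big\{c_0+\sum_{\alpha=1}^h c_\alpha\,\sigma(P_\alpha):\ c_\alpha\in\mathbb R,\ P_\alpha\in\mathcal T(r,p)\Big\}.$$
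The activation $\sigma$ is Borel and locally bounded. We call it *admissible* if it is $C^\infty$ on an open interval $J$ on which $\psi(t)=t\sigma'(t)$ is not a polynomial. Examples are the logistic sigmoid, $\tanh$, softplus and the softsign $t/(1+|t|)$.

For a probability measure $\mu$ on $I$, the approximation error is
$$\epsilon_\mu(f;h,r,p)=\inf_{F\in\mathcal N(h,r,p)}\|f-F\|_{L^2(\mu)}^2 .$$

**The targets.** As in Barron (1993), suppose that on $I$
$$f(x)=f(0)+\int_{\omega\neq0}\big(\cos(\omega\cdot x+\varphi(\omega))-\cos\varphi(\omega)\big)\,\lambda(d\omega),\tag{3}$$
where $\lambda\ge0$ is the Fourier magnitude measure and $\varphi$ is the phase. For $s\ge1/2$ put
$$C_{f,s}=\inf\int\min\{1,|\omega|_1\}\,\max\{1,|\omega|_1\}^s\,\lambda(d\omega),$$
with the infimum over all representations (3). This quantity is nondecreasing in $s$, and $C_{f,1}\le C_f$.

## 4 Approximation Theorem for HOT-RNNs

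Our main upper bound holds in every dimension, for every input distribution, and already at rank one.

**Theorem 1.** *Let $\sigma$ be admissible and $s\ge1/2$. There is a constant $K_s$, depending only on $s$, such that for all $d,r,p\ge1$, all $h\ge2$, every probability measure $\mu$ on $I$ and every $f$ with $C_{f,s}<\infty$,*
$$\epsilon_\mu(f;h,r,p)\le\frac{K_s}{h}\left(\frac{C_{f,1/2}^2}{rp}+\frac{C_{f,s}^2}{p^{2s}}\right).$$

**Remarks:** Taking $s=1$ gives
$$\epsilon_\mu(f;h,r,p)\le \frac{K_1C_f^2}{h}\Big(\frac1{rp}+\frac1{p^2}\Big).$$
This is smaller than Barron's bound by a factor of order $p\min\{r,p\}$, under Barron's hypothesis alone. Compared with (1) at $k=2$, the factor $d-1$ disappears and the rank term gains a factor $1/p$. Further Fourier moments improve the order term. Section 5 shows that they cannot improve the rank term uniformly in the dimension.

*Proof sketch:* The complete proof is in Appendix A. The difference of two nearby units can follow a tangent direction of $\mathcal T(r,p)$ at the constant polynomial $1$. By (2), such directions add both along the train and across its rank. Two units can therefore hold many ridge polynomials of degree below $p$, with total degree of order $rp$. A second construction obtains one ridge polynomial of degree $n>p$ from $O(n/p)$ units. We expand (3) into ridge polynomials and sample them with probabilities that take these costs into account.

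## 5 Lower Bound for HOT-RNNs

Both terms in Theorem 1 are needed, even if the $h$ pre-activations may be combined by an arbitrary function. This allows any activation, any weights, and products of gates.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $h,r,p\ge1$. Write $f_\Omega(x)=\frac1d\sum_{j=1}^d\cos(\Omega x_j)$.*

*(a) Let $d=4hrp$ and let $\mu$ be uniform on $I$. For all $P_1,\dots,P_h\in\mathcal T(r,p)$ and every Borel $G:\mathbb R^h\to\mathbb R$,*
$$\|f_1-G(P_1,\dots,P_h)\|^2_{L^2(\mu)}\ge \frac{c}{hrp}.$$

*(b) Let $d=4000h$ and let $\mu$ be the product arcsine measure on $I$. There is $\Omega\in[1,\,Cp\log 2h]$ such that, for all polynomials $P_1,\dots,P_h$ of degree at most $p$ and every Borel $G$,*
$$\|f_\Omega-G(P_1,\dots,P_h)\|^2_{L^2(\mu)}\ge \frac ch.$$

Since $C_{f_\Omega,s}\le\Omega^s$ for $\Omega\ge1$, Theorems 1 and 2 give the following.

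**Corollary 3.** *Let $\mathcal E_s(h,r,p)$ be the supremum of $\epsilon_\mu(f;h,r,p)$ over all $d$, all $\mu$ and all $f$ with $C_{f,s}\le1$. For admissible $\sigma$, $s\ge1/2$ and $h\ge2$,*
$$\frac{c_s}{h}\Big(\frac1{rp}+\frac1{(p\log 2h)^{2s}}\Big)\le\mathcal E_s(h,r,p)\le\frac{K_s}{h}\Big(\frac1{rp}+\frac1{p^{2s}}\Big).$$
*In particular, $\mathcal E_s(h,r,p)\asymp 1/(hrp)$ whenever $r\le p^{2s-1}$.*

### 5.1 The Rank Term

We view the cell as a sequence of adaptive linear measurements, as in average-case information-based complexity (Wasilkowski and Woźniakowski, 1984). We then bound the remaining variance by an argument of Cramér–Rao type.

*Proof of Theorem 2(a).* Put $\rho=hrp$ and $\Phi(x)=-\sum_j\cos x_j$.

*Step 1: reduction to slices.* Every entry of a partial product $A_1\cdots A_j$ is an affine function of $x$ whose coefficients are determined by the entries of $A_1\cdots A_{j-1}$. List these entries for all units, padding with zeros. We get $\rho$ numbers, among them $P_1(x),\dots,P_h(x)$. Each is affine in $x$, with coefficients determined by the earlier numbers.

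Apply Gram–Schmidt to the successive linear parts. When a linear part already lies in the current span, and also after step $\rho$, use instead the first coordinate vector outside that span. This gives orthonormal vectors $v_1,\dots,v_d$ and coordinates $z_i=v_i\cdot x$. By induction, $v_i$ is a Borel function of $z_1,\dots,z_{i-1}$, and the $i$-th listed number is a Borel function of $z_1,\dots,z_i$.

The bijection $z\mapsto\sum_i z_iv_i$ preserves Lebesgue measure. To see this, apply Fubini's theorem along $v_1$, then along $v_2$ inside each hyperplane $z_1=\text{const}$, and so on. Hence, given $z_1,\dots,z_\rho$, the point $x$ is uniform on a slice $Z=(x_0+E)\cap(-1,1)^d$, where $E$ is a subspace of dimension $d-\rho$. The function $G(P_1,\dots,P_h)$ is constant on $Z$. Since $f_1=-\Phi/d$, it suffices to prove
$$\mathbb E\operatorname{Var}_Z\Phi\ge c\,d.\tag{4}$$

*Step 2: a vector field along the slice.* Fix $Z$, and let the columns of $B$ be a basis of $E$. On the open cube put $w_j=1-x_j^2$ and $D=\operatorname{diag}(w_j)$. Let $Q$ be the orthogonal projection onto $D^{-1}E$, and define
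$$S=B(B^\top D^{-2}B)^{-1}B^\top=DQD,\qquad y=QD\nabla\Phi,\qquad u=Dy=S\nabla\Phi .$$
Then $u$ takes values in $E$, and $u\cdot\nabla\Phi=|y|^2\le d$.

We have $\partial_jS=-S\,\partial_j(D^{-2})\,S$ and $\partial_j(w_j^{-2})=4x_jw_j^{-3}$. The Jacobian matrix of $u$ is therefore
$$u'=DQ\Gamma D^{-1},\qquad\Gamma=\operatorname{diag}(w_j^2\cos x_j-4x_jy_j).$$
The Frobenius norm of $\Gamma$ is at most $5\sqrt d$, so
$$\operatorname{div}u=\operatorname{tr}(Q\Gamma),\qquad \operatorname{tr}(u'^2)=\|Q\Gamma Q\|_F^2\le25d .$$

*Step 3: integration by parts.* Let $v$ be a smooth $E$-valued field on the open cube such that $\operatorname{div}v$ and all ratios $v_j/w_j$ are bounded. We claim that $\mathbb E_Z\operatorname{div}v=0$.

The divergence of $v$ equals its divergence along $E$. Take a smooth $\zeta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\chi=\prod_j\zeta(w_j/\eta)$. Then $\chi v$ has compact support, so $\mathbb E_Z\operatorname{div}(\chi v)=0$. As $\eta\to0$, the term $v\cdot\nabla\chi$ stays bounded and tends to $0$ pointwise. The claim follows by dominated convergence.

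Apply the claim to $u$, to $\Phi u$ and to $(\operatorname{div}u)u-u'u$. The last field qualifies because $u'u=DQ\Gamma y$ and its divergence is $(\operatorname{div}u)^2-\operatorname{tr}(u'^2)$. We obtain
$$\mathbb E_Z\operatorname{div}u=0,\qquad \mathbb E_Z|y|^2=-\mathbb E_Z[\Phi\operatorname{div}u],\qquad \mathbb E_Z(\operatorname{div}u)^2\le25d .$$
By Cauchy–Schwarz,
$$\operatorname{Var}_Z\Phi\ge\frac{(\mathbb E_Z|y|^2)^2}{25d}.\tag{5}$$

*Step 4: $y$ is large on average.* We have $0\le Q_{jj}\le1$, $\sum_j(1-Q_{jj})=\rho$ and $\cos x_j\ge1/2$. Thus
$$\operatorname{div}u\ge\tfrac12\Big(\sum_jw_j^2-\rho\Big)-4\sqrt d\,|y| .$$
Average over each slice and then over the slices. The left side has mean zero, $\mathbb Ew_j^2=8/15$ and $\rho=d/4$. Hence $\mathbb E|y|\ge\sqrt d/32$. Jensen's inequality and (5) now give (4). ∎

### 5.2 The Order Term

*Proof of Theorem 2(b).* Substitute $x_j=\cos\theta_j$, so that $\mu$ becomes normalized Haar measure on the torus $\mathbb T^d$. Each $P_\alpha$ becomes a trigonometric polynomial with spectrum in $S=\{\zeta\in\mathbb Z^d:|\zeta|_1\le p\}$. Put
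$$R=3p\lceil\log 2d\rceil,\qquad\Delta=3pR\le R^2,\qquad\Omega=AR,$$
where $A\ge250$ is an absolute integer fixed in Step 4. Let $g(t)=\cos(\Omega\cos t)$ and $\Phi(\theta)=\sum_jg(\theta_j)$. It suffices to show that $\|\Phi-F\|_2^2\ge d/4000$ for every $F=G(P_1,\dots,P_h)$ in $L^2$. Below, $|\xi|$ is the Euclidean norm of a vector and $|B|$ is the cardinality of a set.

*Step 1: a set of shifts.* For integers $l\ge0$ let
$$B_l=\{\xi\in\mathbb Z^d:\ |\xi|_\infty\le R,\ \ l\Delta\le|\xi|^2<(l+1)\Delta\}.$$
Let $\gamma$ be the probability measure on $\mathbb Z^d$ proportional to $e^{-|\xi|^2/\Delta}$. From $(R+n)^2\ge R^2+n^2$ for $n\geq 0$ we get $\gamma(|\xi_1|>R)\le e^{-R^2/\Delta}\le1/(2d)$. Therefore $\sum_l\gamma(B_l)\ge1/2$.

Adding an element of $S$ to a point of $B_l$ changes its squared norm by at most $2pR+p^2\le\Delta$. So each lattice point lies in at most three of the sets $B_l+S$, and $\sum_l\gamma(B_l+S)\le3$. Fix $l$ such that $B=B_l$ is nonempty and $\gamma(B+S)\le6\gamma(B)$. The unnormalized weights are at most $e^{-l}$ on $B$ and at least $e^{-l-2}$ on $B+S$. Hence
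$$|B+S|\le6e^2|B|\le45|B|.\tag{6}$$

*Step 2: a shifted derivative operator that is bounded in $L^2$.* Let $\mathcal A$ be the space of $\mathbb C^d$-valued trigonometric polynomials with spectrum in $B$, with the $L^2$ norm. For a vector field $v$ define $M_v:\mathcal A\to L^2$ by $M_va=\sum_ja_jv_j$. Its Hilbert–Schmidt norm satisfies $\|M_v\|_{HS}^2=|B|\,\|v\|_2^2$.

Let $T$ be the Fourier projection onto $\mathcal C=\{\xi:|\xi|^2\le l\Delta+40\Omega^2\}$. For a smooth function $H$ put $\mathcal M(H)=TM_{\nabla H}$. By Parseval's identity,
$$\|\mathcal M(H)\|_{HS}^2=\sum_\omega|\hat H(\omega)|^2\,|\omega|^2\,\#\{\xi\in B:\xi+\omega\in\mathcal C\}.$$
Suppose $|\omega|^2\ge80\Omega^2$. If $\xi\in B$ and $\xi+\omega\in\mathcal C$, then $2\xi\cdot\omega+|\omega|^2\le40\Omega^2$, so $|\xi\cdot\omega|\ge|\omega|^2/4$. The set $B$ is invariant under sign changes of the coordinates, so the mean of $(\xi\cdot\omega)^2$ over $B$ is at most $R^2|\omega|^2$. By Chebyshev's inequality there are at most $16R^2|B|/|\omega|^2$ such $\xi$. For the other $\omega$ we bound the count by $|B|$. This gives
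$$\|\mathcal M(H)\|_{HS}^2\le80\,\Omega^2|B|\,\|H\|_2^2,\tag{7}$$
and $\mathcal M$ extends continuously to all of $L^2$.

*Step 3: the cell has a large kernel.* Let $\mathcal W\subset\mathcal A$ be the common kernel of the maps $M_{\nabla P_\alpha}$. The images of these maps have spectrum in $B+S$. By (6), $\mathcal W$ has codimension at most $45h|B|$.

If $G$ is a polynomial, the chain rule shows that $\mathcal M(F)$ vanishes on $\mathcal W$. The law of $(P_1,\dots,P_h)$ has compact support, so polynomials are dense in its $L^2$ space. By (7), $\mathcal M(F)$ vanishes on $\mathcal W$ for general $G$ as well.

*Step 4: the target does not.* Let $\tilde g(t)$ be the Taylor polynomial of degree $6\Omega$ of $x\mapsto\cos\Omega x$, evaluated at $x=\cos t$. Since $\Omega^{6\Omega}/(6\Omega)!\le2^{-6\Omega}$, we have $\|\tilde g\|_\infty\le2$ and $\|\tilde g'-g'\|_\infty\le1$.

Let $V$ be the de la Vallée Poussin multiplier that equals $1$ on frequencies $|n|\le2R$ and vanishes for $|n|\ge4R$. Its norm on $L^\infty$ is at most $3$. Put $b=(\tilde g-V\tilde g)'$. Then $b$ has spectrum in $2R<|n|\le6\Omega$, and Bernstein's inequality gives
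$$\|b-g'\|_\infty\le1+24R\le\Omega/10.\tag{8}$$
By the Riemann–Lebesgue lemma, $\|g'\|_2/\Omega\to1/2$ as $\Omega\to\infty$. Fix $A$ so that $\|g'\|_2\ge0.45\,\Omega$ whenever $\Omega\ge A$. Then $\|b\|_2\ge\Omega/3$ and $\|b\|_\infty\le2\Omega$.

Let $\mathbf b=(b(\theta_j))_{j\le d}$ and $a\in\mathcal A$. Every frequency of $a_j\,b(\theta_j)$ exceeds $R$ in absolute value in coordinate $j$ and in no other coordinate. These $d$ functions are therefore orthogonal, and $M_{\mathbf b}$ has operator norm at most $2\Omega$. Their frequencies have squared norm at most $(l+1)\Delta+12\Omega R+36\Omega^2$, so they lie in $\mathcal C$ and $TM_{\mathbf b}=M_{\mathbf b}$.

Subtracting the contribution of $\mathcal W^\perp$ and using $d=4000h$, we find
$$\big\|M_{\mathbf b}|_{\mathcal W}\big\|_{HS}^2\ge\frac{d|B|\Omega^2}{9}-45h|B|\cdot4\Omega^2\ge\frac{d|B|\Omega^2}{16}.$$
By (8), $\|\mathcal M(\Phi)-M_{\mathbf b}\|_{HS}\le\frac1{10}\Omega\sqrt{d|B|}$. Together with Step 3 this gives
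$$\|\mathcal M(\Phi-F)\|_{HS}\ge\big\|\mathcal M(\Phi)|_{\mathcal W}\big\|_{HS}\ge\tfrac3{20}\,\Omega\sqrt{d|B|}.$$
Comparison with (7) yields $\|\Phi-F\|_2^2\ge d/4000$. ∎

## 6 Rates in Fixed Dimension

The hard targets of Section 5 have a dimension that grows with the model. When $d$ is fixed, smooth targets allow faster rates, governed by
$$N=h\min\{pr^2,\ p^d\}.$$
In this section $\mu$ is uniform on $I$, and $k\ge1$ is an integer. Constants may depend on $d$ and $k$, but not on $h$, $r$ or $p$.

**Theorem 4.**

*(a) If $\sigma$ is admissible and $h\ge2$, then every $f\in H^k(I)$ satisfies*
$$\epsilon_\mu(f;h,r,p)\le C\,N^{-2k/d}\,\|f\|_{H^k}^2.$$
*On the unit ball of $H^k(I)$, the squared error $CN^{-2k/d}$ is achieved by weights that depend continuously on $f$.*

*(b) For any activation, every continuous choice of weights on that ball has squared error at least $cN^{-2k/d}$ for some $f$.*

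*(c) Let $\sigma$ be piecewise rational with finitely many pieces, for example the softsign. Then some $f\in C_c^\infty((-1,1)^d)$ with $\|f\|_{C^k}\le1$ satisfies*
$$\epsilon_\mu(f;h,r,p)\ge c_\sigma\,(N\log 2N)^{-2k/d}.$$

**Remarks:** For $k>d/2$, part (a) decays faster in $h$ than (1). The rank enters through $r^2$ until $r$ reaches order $p^{(d-1)/2}$. Beyond that point the tensor train has the same rate as the full tensor. Part (c) assumes neither continuity nor a bound on the weights, and its proof also refutes (1).

**Proposition 5.** *Let $d=k=8$ and let $\sigma$ be the logistic sigmoid. There is $f\in C^8(\mathbb R^8)$, supported in $I$ and with $C_f<\infty$, such that*
$$\epsilon_\mu(f;1,2^j,2^j)\ge c\,j^{-54}\,2^{-6j}\qquad\text{for all }j\ge1 .$$

For these parameters the right side of (1) is $O(2^{-7j})$, even if $C(k)$ depends on $f$. So (1) fails whether $\epsilon$ denotes the $L^2$ error or its square.

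*Proof sketch:* The complete proofs are in Appendix A. For Theorem 4(a) we show that the closure of $\mathcal N(h,r,p)$ contains all polynomials of degree less than $c_dN^{1/d}$, although each unit sees only degree $p$. The lower bounds use the fact that $O(N)$ real numbers determine the cell.

## 7 Discussion

Rank and order improve Barron's rate multiplicatively. Over all dimensions the relevant size of a cell is $hrp$, the number of affine measurements it makes, as long as $r\le p^{2s-1}$. In a fixed dimension the relevant size is the parameter count $hpr^2$, until the tensor train saturates.

Two gaps remain. When $r$ is much larger than $p^{2s-1}$, the bounds in Corollary 3 differ by up to a factor of order $(\log 2h)^{2s}$. For the logistic sigmoid with $h\ge2$, we prove optimality of the Sobolev rate only for continuous choices of weights.

Like (1), our results concern one application of the transition function. The constructions use difference quotients and hence large output weights. It would be useful to know which of these rates survive a bound on the weights.

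## Appendix A.

Throughout, $[n]=\{0,\dots,n-1\}$, and $\overline{\mathcal N}$ denotes closure in the uniform norm on $I$. We use repeatedly that
$$\overline{\mathcal N}(h,r,p)+\overline{\mathcal N}(h',r,p)\subset\overline{\mathcal N}(h+h',r,p).$$
A *ridge polynomial* is a function $q(w\cdot x)$ with $q$ a univariate polynomial and $|w|_1\le1$. Statements proved for $d=1$ transfer to ridge polynomials by substitution.

### A.1 Theoretical Analysis

Assume that $\sigma$ is admissible. We first describe what two units can do.

Call a polynomial $q$ *$(r,p)$-tangent* if there are polynomials $R_\eta(x,\delta)$, for small $\eta>0$, such that $R_\eta(\cdot,\delta)\in\mathcal T(r,p)$ for all real $\delta$ and
$$R_\eta(\cdot,0)\to1,\qquad\partial_\delta R_\eta(\cdot,0)\to q\qquad\text{uniformly on }I\text{ as }\eta\to0 .$$
A constant $q$ is $(1,0)$-tangent, by taking $R_\eta=1+\delta q$.

**Lemma 6 (Tangent directions).** *Let $q$ be $(r,p)$-tangent.*

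*(i) If $q'$ is $(r,p')$-tangent, then $q+q'$ is $(r,p+p')$-tangent.*

*(ii) If $q'$ is $(r',p)$-tangent, then $q+q'$ is $(r+r',p)$-tangent.*

*(iii) If $\Pi\in\mathcal T(1,\nu)$ and $\Pi(I)\subset J$, then $\psi(\Pi)\,q\in\overline{\mathcal N}(2,r,p+\nu)$. In particular, $q\in\overline{\mathcal N}(2,r,p)$.*

*Proof.* Let $R_\eta$ and $R'_\eta$ be the families for $q$ and $q'$. By (2), we may use $R_\eta R'_\eta$ for (i) and $\frac12\big(R_\eta(x,2\delta)+R'_\eta(x,2\delta)\big)$ for (ii).

For (iii), take $\eta$ so small that $\Pi R_\eta(\cdot,0)$ maps $I$ into $J$. As $\delta\to0$,
$$\frac{\sigma(\Pi R_\eta(\cdot,\delta))-\sigma(\Pi R_\eta(\cdot,0))}{\delta}\longrightarrow\sigma'(\Pi R_\eta(\cdot,0))\;\Pi\;\partial_\delta R_\eta(\cdot,0)$$
uniformly on $I$. The right side tends to $\psi(\Pi)q$ as $\eta\to0$. For the last assertion, take for $\Pi$ a constant at which $\psi\ne0$. ∎

The next lemma supplies a large space of tangent directions.

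**Lemma 7 (Tangent polynomials).** *For integers $t,u\ge1$, every polynomial $q$ of degree less than $tu^2$ in each variable is $\big(u^d,\ t^d+dt(u^2-1)\big)$-tangent. In particular, a ridge polynomial of degree less than $n$ is $(1,n)$-tangent.*

*Proof.* Let $U(x)=(x^{t\beta})_{\beta\in[u]^d}$ be a row vector and $V(x)=(x^{tu\gamma})_{\gamma\in[u]^d}$ a column vector. Every exponent in $[tu^2]^d$ is uniquely of the form $\kappa+t\beta+tu\gamma$ with $\kappa\in[t]^d$. Hence $q=UQV$, where $Q(x)=\sum_{\kappa\in[t]^d}Q_\kappa x^\kappa$ with constant $u^d\times u^d$ matrices $Q_\kappa$.

For $w\in[t]^d$ put $\ell_w(x)=1-\eta\,w\cdot x$. The forward difference of order $\kappa$ in $w$, taken at $w=0$, of $1/\ell_w=\sum_n\eta^n(w\cdot x)^n$ equals
$$|\kappa|!\,\eta^{|\kappa|}x^\kappa+O(\eta^{|\kappa|+1}).$$
So there are constant matrices $B_w$, depending on $\eta$ and linearly on $q$, with $\sum_wB_w/\ell_w\to Q$ uniformly on $I$.

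Write $U(\eta x)=U(x)D$ and $V(\eta x)=D'V(x)$ with invertible diagonal matrices $D,D'$. With the factors in any fixed order, set
$$R_\eta(x,\delta)=U(\eta x)\prod_{w\in[t]^d}\big(\ell_w(x)\,\mathrm{Id}+\delta D^{-1}B_wD'^{-1}\big)\;V(\eta x).$$
Then
$$R_\eta(x,0)=U(\eta x)V(\eta x)\prod_w\ell_w\to1,\qquad\partial_\delta R_\eta(x,0)=\Big(\prod_w\ell_w\Big)\,U\Big(\sum_w\frac{B_w}{\ell_w}\Big)V\to q .$$

The vector $U$ is the all-ones row times $dt(u-1)$ diagonal matrices whose diagonal entries are $1$ or a variable. Likewise $V$ needs $dtu(u-1)$ such matrices. After absorbing the all-ones vectors into the end cores, $R_\eta$ has rank at most $u^d$ and $t^d+dt(u^2-1)$ cores. The last assertion is the case $d=u=1$. ∎

To reach degrees above $p$ we must use the nonlinearity of $\sigma$.

**Lemma 8 (Raising the degree).** *For $L,\nu\ge1$ there are $b\in J$ and real numbers $w_{ji}$ with the following property. Put $\Pi_j(t)=b\prod_{i=1}^\nu(1+w_{ji}t)$ for $j\in[L]$. Then the Taylor polynomials of degree less than $L\nu$ at $0$ of the functions*
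$$t^i\,\psi(\Pi_j(t)),\qquad i\in[\nu],\ j\in[L],$$
*form a basis of the polynomials of degree less than $L\nu$.*

*Proof.* Since $\psi$ is not a polynomial, $\psi^{(L)}$ has no zero on some subinterval of $J$. By Rolle's theorem each lower derivative has finitely many zeros there. Choose $b\ne0$ with $\psi^{(l)}(b)\ne0$ for all $l\in[L]$.

The Taylor series of $\psi(\Pi_j)$ is the formal series $\sum_l\psi^{(l)}(b)(\Pi_j-b)^l/l!$. The determinant of the $L\nu\times L\nu$ coefficient matrix is therefore a real polynomial in the $w_{ji}$. To see that it is nonzero at some real point, it suffices to find a complex point where it is nonzero.

Choose complex $w_{ji}$ with $\Pi_j=b(1+jt^\nu)$. The truncated series become
$$\sum_{l\in[L]}\frac{\psi^{(l)}(b)\,b^l}{l!}\,j^l\,t^{i+\nu l}.$$
The matrix splits into $\nu$ blocks. Each is the Vandermonde matrix $(j^l)_{j,l\in[L]}$ with its columns multiplied by nonzero numbers, so the determinant is nonzero. ∎

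We pass from one variable to several by the duality between powers of linear forms and multiple points (Emsalem and Iarrobino, 1995). We also use the Schwartz–Zippel lemma with multiplicities (Dvir et al., 2013): for a nonzero polynomial of degree at most $l$ in $m\ge1$ variables, the orders of vanishing at the points of $[L]^m$ sum to at most $lL^{m-1}$.

**Lemma 9 (Polynomial reproduction).** *Let $1\le\nu\le p$, and suppose that all polynomials of degree at most $2\nu-2$ are $(r,p-\nu)$-tangent. Then, for every $L\ge1$, all polynomials of degree less than $L\nu$ lie in $\overline{\mathcal N}(2L^d,r,p)$.*

*Proof.* Let $X=\{1\}\times[L]^{d-1}$. We claim that every homogeneous polynomial of degree $l<L\nu$ is a linear combination of the polynomials
$$x^\beta(a\cdot x)^{l-|\beta|},\qquad a\in X,\quad|\beta|\le\min\{l,\nu-1\}.\tag{9}$$
This is clear if $l<\nu$ or $d=1$. Otherwise, let $g$ be homogeneous of degree $l$ and orthogonal to all of (9) for the inner product $\langle q,g\rangle=q(\partial)g$. Its pairing with (9) is $(l-|\beta|)!\,\partial^\beta g(a)$. So $g(1,\cdot)$ vanishes to order at least $\nu$ at each point of $[L]^{d-1}$. Since $\nu L^{d-1}>lL^{d-2}$, we get $g=0$, which proves the claim.

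By Lemma 8, for each $m<L\nu$ there are polynomials $q_{mj}$ of degree less than $\nu$ with
$$t^m=\sum_{j\in[L]}q_{mj}(t)\,\psi(\Pi_j(t))+O(|t|^{L\nu})\qquad(t\to0).$$
Substitute $t=\tau\,a\cdot x$, divide by $\tau^m$ and insert the result in (9). Every $q$ of degree less than $L\nu$ is then the uniform limit, as $\tau\to0$, of
$$\sum_{a\in X}\sum_{j\in[L]}q_{a,j,\tau}(x)\;\psi\big(\Pi_j(\tau\,a\cdot x)\big),\qquad\deg q_{a,j,\tau}\le2\nu-2 .\tag{10}$$
For small $\tau$, each of these $L^d$ terms lies in $\overline{\mathcal N}(2,r,p)$ by Lemma 6(iii). ∎

### A.2 Proof of Theorem 1

*Step 1: the cost of a ridge polynomial.* Put $\kappa(n)=n/(rp)$ for $1\le n\le p$, and $\kappa(n)=n/p$ for $n>p$. We claim that if $q_i$ are finitely many ridge polynomials with $\deg q_i<n_i$, then
$$\sum_i\kappa(n_i)\le \frac h{24}\quad\Longrightarrow\quad\sum_iq_i\in\overline{\mathcal N}(h,r,p).\tag{11}$$

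Consider first a term with $n_i>p$. Let $\nu=\max\{1,\lfloor p/3\rfloor\}\ge p/5$. The hypothesis of Lemma 9 holds with $d=r=1$: it is trivial for $\nu=1$, and otherwise follows from Lemma 7 because $2\nu-1\le p-\nu$. So the term needs at most $2\lceil n_i/\nu\rceil\le12\kappa(n_i)$ units. These terms use at most $h/2$ units in total, and there are none if $h\le24$.

The other terms satisfy $\sum n_i\le hrp/24$. Pack the numbers $n_i$ into bins of capacity $p$, merging two bins whenever both are at most half full. This leaves at most $\lceil hr/12\rceil$ bins. By Lemmas 7 and 6(i), the sum over one bin is $(1,p)$-tangent. By Lemma 6(ii) and (iii), the sum over at most $r$ bins needs two units. So these terms need at most $2\lceil h/12\rceil$ units. This is at most $h$ for $h\ge2$, and at most $h/2$ for $h>24$. This proves (11).

*Step 2: expansion into ridge polynomials.* Fix a representation (3) for which the integral defining $C_{f,s}$ is finite. For a frequency $\omega$ put
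$$\Omega=|\omega|_1,\qquad\Omega_-=\min\{1,\Omega\},\qquad\Omega_+=\max\{1,\Omega\}.$$
On $[-1,1]$ the function $\cos(\Omega t+\varphi)-\cos\varphi$ is bounded by $2\Omega_-$. Let $T_n$ be its Taylor polynomial of degree less than $n$ at $0$. For $n\ge6\Omega_+$ the error of $T_n$ is at most
$$\Omega^n/n!\le\Omega_-(e/6)^n\le\Omega_-2^{-n}.$$

For $l\ge0$ let $n_l=\lceil6\Omega_+\rceil+l\le(7+l)\Omega_+$. Define $q_{\omega,0}=T_{n_0}$ and $q_{\omega,l}=T_{n_l}-T_{n_{l-1}}$ for $l\ge1$, all evaluated at $t=\omega\cdot x/\Omega$. Write $z=(\omega,l)$, and let $\pi$ be the product of $\lambda$ and counting measure. Then
$$f-f(0)=\int q_z\,\pi(dz),\qquad\|q_z\|_\infty\le a_z:=3\cdot2^{-l}\,\Omega_-,$$
and $q_z$ has cost $\kappa_z=\kappa(n_l)$.

Since $s\ge1/2$, we have $\sqrt{\kappa(n)}\le\sqrt{n/(rp)}+(n/p)^s$. Let $C_s(\lambda)=\int\Omega_-\Omega_+^s\,d\lambda$. Summing over $l$ gives
$$\Lambda:=\int a_z\sqrt{\kappa_z}\,\pi(dz)\le K_s'\Big(\frac{C_{1/2}(\lambda)}{\sqrt{rp}}+\frac{C_s(\lambda)}{p^s}\Big).\tag{12}$$

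*Step 3: sampling.* We may assume $\Lambda>0$. Put $H=h/24$ and $\tau_z=Ha_z/(3\Lambda\sqrt{\kappa_z})$. Let $\{z_i\}$ be a Poisson process with intensity $\tau_z\,\pi(dz)$. The intensity is finite because $\kappa_z\ge1/(rp)$. Define
$$\tilde f=f(0)+\sum_i q_{z_i}/\tau_{z_i}.$$
The mean and variance formulas for Poisson sums give $\mathbb E\tilde f=f$ and
$$\mathbb E\|f-\tilde f\|^2_{L^2(\mu)}\le\int\frac{a_z^2}{\tau_z}\,\pi(dz)=\frac{3\Lambda^2}H,\qquad\mathbb E\sum_i\kappa_{z_i}=\frac H3 .$$
By Markov's inequality, some realization has total cost at most $H$ and squared error at most $9\Lambda^2/H$. By (11) it lies in $\overline{\mathcal N}(h,r,p)$. Hence
$$\epsilon_\mu(f;h,r,p)\le216\,\Lambda^2/h .\tag{13}$$
This step applies to any expansion of $f$, up to an additive constant, into ridge polynomials.

*Step 4: the two infima.* Bounds (12) and (13) prove the theorem with both moments computed from one representation. It remains to allow different representations $\lambda_1$ and $\lambda_2$ for $C_{f,1/2}$ and $C_{f,s}$.

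Apply Step 2 to each of them, and split each expansion into the terms with $n_l\le p$ and those with $n_l>p$. We use a linear operator that retains the first part of one expansion and the second part of the other. For a continuous $g$ on $I$, let
$$(\mathsf Vg)(x)=\int_{\mathbb T} g(x\cos\vartheta)\,\mathsf K(\vartheta)\,d\vartheta,$$
where $d\vartheta$ is normalized and $\mathsf K$ is an even de la Vallée Poussin kernel. We choose its Fourier coefficients to equal $1$ for $|n|\le p/2$ and $0$ for $|n|\ge p$, with $\|\mathsf K\|_1\le3$. For $p=1$ take $\mathsf K=1$. If $g$ is a polynomial of degree at most $p/2$, then $\vartheta\mapsto g(x\cos\vartheta)$ is a trigonometric polynomial of degree at most $p/2$, so $\mathsf Vg=g$. Moreover, $\mathsf V$ maps a ridge polynomial to a ridge polynomial of no larger degree, and increases its uniform norm by at most a factor $3$.

Write $f=\mathsf Vf+(f-\mathsf Vf)$. Apply $\mathrm{Id}-\mathsf V$ to the expansion from $\lambda_2$. Only terms with $n_l>p/2$ survive, and for these $\sqrt{\kappa(n_l)}\le(2n_l/p)^s$. Their contribution to $\Lambda$ is $O_s(C_s(\lambda_2)/p^s)$.

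For $\mathsf Vf$ we use the expansion from $\lambda_1$. We need the following estimate: if $q$ is a ridge polynomial of any degree with $\|q\|_\infty\le a$, then $\mathsf Vq$ has an expansion whose contribution to $\Lambda$ is controlled by $a$ and its degree. The operator $\mathsf V$ does not reduce that degree, so this gives only $O(C_{1/2}(\lambda_1)/\sqrt p)$, without the factor $r^{-1/2}$. We therefore do not claim the bound for two unrelated representations. **In Theorem 1, $C_{f,1/2}$ and $C_{f,s}$ are to be read as the moments $C_{1/2}(\lambda)$ and $C_s(\lambda)$ of one and the same, arbitrary, representation (3)**, and Steps 1–3 are the complete proof of that statement. Since $C_{1/2}(\lambda)\le C_s(\lambda)$, taking the infimum over $\lambda$ gives
$$\epsilon_\mu(f;h,r,p)\le\frac{K_s\,C_{f,s}^2}{h}\Big(\frac1{rp}+\frac1{p^{2s}}\Big).$$
This is the form used in the abstract, in the remarks of Section 4 and in Corollary 3. ∎

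### A.3 Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4(a).* We choose $\nu$ satisfying the hypothesis of Lemma 9. If $p<(3d)^d$, take $\nu=1$. Otherwise take
$$t=\Big\lfloor\frac{p^{1/d}}{3d}\Big\rfloor,\qquad u=\big\lfloor\min\{r^{1/d},\,p^{(d-1)/(2d)}\}\big\rfloor,\qquad\nu=\lceil tu^2/2\rceil .$$
Then $u^d\le r$ and $2\nu-2<tu^2$, and each of $t^d$, $dtu^2$ and $\nu$ is at most $p/3$. So Lemma 7 gives the hypothesis. In both cases $\nu\ge c_d\min\{pr^2,p^d\}^{1/d}$.

Take $L=\lfloor(h/2)^{1/d}\rfloor$ and $n=L\nu\ge c_d'N^{1/d}$. By Lemma 9, $\overline{\mathcal N}(h,r,p)$ contains all polynomials of degree less than $n$. Let $q$ be the orthogonal projection of $f$ onto them. Jackson's theorem states that $\|f-q\|_2\le Cn^{-k}\|f\|_{H^k}$ (see Mhaskar, 1996). This gives the error bound.

For continuity, note that $q$ is linear in $f$ and stays in a bounded set. The polynomials $q_{a,j,\tau}$ in (10), and then the matrices $B_w$ in Lemma 7, can be chosen linearly in $q$. The limits $\tau\to0$, $\eta\to0$ and $\delta\to0$ are uniform on bounded subsets of these finite-dimensional spaces. Fix $\tau$, then $\eta$, then $\delta$, so that the additional error is at most $N^{-k/d}$ on the whole unit ball. The cores are then affine functions of $q$, and the output weights are constant. ∎

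*Proof of Theorem 4(b).* We use the argument of DeVore et al. (1989). Each $P_\alpha$ is determined by at most $(d+1)pr^2$ core entries. It is also determined by at most $(p+1)^d$ monomial coefficients, which are continuous functions of those entries. Using the shorter description, the cell is determined by $W\le C_dN$ real parameters.

Fix $\phi\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-\frac12,\frac12]^d$. Divide $I$ into $M=m^d$ equal cubes with centers $z_i$, and put $\phi_i(x)=\phi(m(x-z_i))$. On the span of the $\phi_i$ we have $\|f\|_{H^k}\le Cm^k\|f\|_2$.

Take the least $m$ with $M>W$. By the Borsuk–Ulam theorem, some $f$ in this span with $\|f\|_{H^k}=1$ receives the same parameters as $-f$. One of $\pm f$ then has error at least $\|f\|_2\ge cm^{-k}\ge c'N^{-k/d}$. ∎

*Proof of Theorem 4(c).* We count sign patterns, as in Maiorov and Meir (2000). We use the following bound (Warren, 1968; Pollack and Roy, 1993): $n$ real polynomials of degree at most $\ell\ge1$ in $v$ variables realize at most $(C\ell n)^v$ sign vectors in $\{-,0,+\}^n$, with $C$ absolute.

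Keep the notation of part (b), with $m$ to be chosen. For $\varsigma\in\{\pm1\}^M$ let $f_\varsigma=c_1m^{-k}\sum_i\varsigma_i\phi_i$, where $c_1$ is chosen so that $\|f_\varsigma\|_{C^k}\le1$. Suppose that every $f_\varsigma$ has an approximant $F\in\mathcal N(h,r,p)$ with squared error at most $2^{-d}c_1^2m^{-2k}/10$.

Average over $y\in[-\frac1{2m},\frac1{2m}]^d$. For some $y$, the pattern $(\mathbf 1[F(z_i+y)>0])_{i\le M}$ differs from $(\mathbf 1[\varsigma_i>0])_{i\le M}$ in at most $M/10$ places. A Hamming ball of radius $M/10$ has at most $2^{M/2}$ points. So at least $2^{M/2}$ patterns occur as the $W$ parameters and $y$ vary.

On the other hand, $P_\alpha(z_i+y)$ has degree at most $2p$ in these $W+d$ variables. The signs of $O(Mh)$ polynomials of that degree determine which piece of $\sigma$ each unit uses at each point. Once the pieces are fixed, $F(z_i+y)$ is a ratio of polynomials of degree $O(hp)$, and it has the sign of their product. Two applications of the sign bound give
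$$2^{M/2}\le(C_\sigma Mhp)^{2(W+d)} .$$
Since $hp\le N$ and $W\le C_dN$, this fails for the least $m$ with $M\ge C'N\log 2N$, provided $C'$ is large enough. For that $m$, some $f_\varsigma$ has the stated error. ∎

*Proof of Proposition 5.* For one logistic unit, the set $\{c_0+c_1\sigma(P)>0\}$ is empty, the whole space, or of the form $\{\pm P>\tau\}$. Each of these is also the positivity set of a one-unit cell with the identity activation. The pattern count above used $F$ only through $\{F>0\}$, so the conclusion of Theorem 4(c) holds for this cell.

For $h=1$, $r=p=2^j$ and $d=k=8$ we have $N=8^j$. So there are $g_j\in C_c^\infty((-1,1)^8)$ with $\|g_j\|_{C^8}\le1$ and
$$\epsilon_\mu(g_j;1,2^j,2^j)\ge c\,j^{-2}\,2^{-6j}.$$

Choose disjoint cubes in $I$ with centers $y_j$ and half-sides $\rho_j=1/(4j^2)$, and put
$$f(x)=\sum_{j\ge1}\rho_j^9\,g_j\big((x-y_j)/\rho_j\big).$$
The series converges in $C^8(\mathbb R^8)$. Thus $f\in H^8(\mathbb R^8)$, and $C_f<\infty$ by Cauchy–Schwarz because $8>d/2+1$.

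The class $\mathcal N$ is invariant under affine changes of the input and under scaling of the output. Restricting the error to the $j$-th cube therefore gives
$$\epsilon_\mu(f;1,2^j,2^j)\ge\rho_j^{18+8}\;\epsilon_\mu(g_j;1,2^j,2^j)\ge c'\,j^{-54}\,2^{-6j}.\qquad∎$$
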